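# Tight Bounds for Group Decentralized RHCR: Planning Beyond Half the Visibility Can Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong Multi-Agent Path Finding (L-MAPF) asks a fleet to serve an endless sequence of goals without collisions. DeWeese, Li, and Qu (2026) proved guarantees of the same form for Rolling-Horizon Collision Resolution (RHCR) and for its parallel version, Group Decentralized RHCR (GD-RHCR). We determine the worst-case discounted loss of both methods on grid maps, assuming an exact solver, forbidden collisions, and at most unit reward per step. For RHCR with horizon $H$, it is exactly $\gamma^H/(1-\gamma)$. For GD-RHCR with visibility $\mathcal V\ge2$, discount $\gamma\ge1/2$, and no soft constraints or secondary solver, it is

$$\Theta\Bigg(\frac1{1-\gamma}\min\Big\{1,\sum_{t=m}^{H}\gamma^t\Big\}\Bigg),\qquad m=\min(\lfloor\mathcal V/2\rfloor+1,\,H).$$

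This expression grows with $H$ once the horizon passes half the visibility. Hence the published factor $(1-\gamma)^{-2}$ is loose for RHCR but necessary for GD-RHCR. The lower bound rests on a family of eight-agent instances where GD-RHCR never reaches a goal, however ties are broken. For suitable parameters, shortening the horizon on the same instance recovers nearly all of the optimal value. We also give such instances for every finite soft constraint cost, with sufficiently large visibility, horizon, and discount.

## 1 Introduction

In multi-agent path finding (MAPF), agents travel to their goals on a shared map and must not collide. In the lifelong version, which models warehouse fleets, each agent receives a new goal whenever it reaches one.

RHCR (Li et al. 2021) is a standard method for this setting. It plans $H$ steps for the whole fleet, executes some of them, and repeats. Its solutions are good, but each call to the solver involves every agent.

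GD-RHCR (DeWeese, Li, and Qu 2026) reduces this cost. It links agents within distance $\mathcal V$, plans for each connected group separately, and replans when groups merge. With an exact solver, its authors bound the discounted loss by

$$\frac{2\gamma^H}{(1-\gamma)^2}\ \text{ for RHCR},\qquad \frac{6\gamma^{\min(c+1,H)}}{(1-\gamma)^2}\ \text{ for GD-RHCR},$$

where $c=\lfloor\mathcal V/2\rfloor$. They interpret the resemblance as a duality between limiting time and limiting space.

Neither bound comes with a lower bound. In particular, the second is constant for $H>c$, which leaves open whether the extra lookahead is harmless.

### 1.1 Contributions

We ask *how far these two guarantees can be improved on grid maps*. Unless stated otherwise, the solver is exact, collisions are forbidden, the reward per step is at most one, and there are no soft constraints or secondary solver.

**The worst-case loss of GD-RHCR.** We determine it within an absolute constant for all $\gamma\ge1/2$, $\mathcal V\ge2$, and $H\ge1$ (Theorem 6.3). For $H\le c+1$ it equals that of RHCR, so the duality is exact. For larger $H$, the loss of RHCR keeps falling, while that of GD-RHCR can rise by a factor of order $1/(1-\gamma)$.

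**A livelock caused by lookahead.** We construct eight-agent instances with groups of size four on which GD-RHCR has zero throughput under every exact solver. For suitable parameters, the same algorithm with horizon $c+1$ obtains any prescribed fraction below one of the optimal discounted value (Theorem 6.1). In stated parameter ranges, the livelock survives soft constraints and finite collision penalties (Theorems 6.4 and 6.5).

**The best possible guarantee.** For $\gamma\ge1/2$, every group decentralized policy loses $\Omega(\gamma^{c+1}/(1-\gamma))$ on some two-agent grid instance (Theorem 6.2). Replanning every $c$ steps, instead of at merges, attains this order for every $H>c$ (Theorem 4.1). The extra factor is therefore due to the replanning rule.

## 2 Related Works

**Locally Interdependent Multi-Agent MDPs.** DeWeese and Qu (2024) introduced group decentralization and the Dependence Time Lemma, which we use. With unit rewards, they bound the loss of their short-horizon policy by $2\gamma^{c+1}/(1-\gamma)$ and that of their infinite-horizon Amalgam Policy by $2\gamma^{c+1}/(1-\gamma)^2$. Their lower bound is $\gamma^{c+2}/(2(1-\gamma))$. It holds for their general model and leaves the second factor open. Theorem 6.2 is its analogue for grid MAPF.

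They also identified *Penalty Jittering*, in which agents oscillate because they forget others who have left their view (see also DeWeese and Qu 2025). Our livelock builds on this idea. Their examples have fixed visibility and use no lazy evaluation. Ours defeats lazy evaluation, uses only equal goal rewards and reversible moves, and matches the upper bound as the visibility grows. Wang, Cao, and Tang (2026) prove tight bounds for teams that stay fixed, where no merges occur.

**Rolling Horizons.** The bound $\gamma^H/(1-\gamma)$ for nonnegative rewards and replanning at every step is classical (Hernández-Lerma and Lasserre 1990). Our RHCR bound is a routine extension, included for comparison. Scherrer and Lesner (2012) show that a factor $(1-\gamma)^{-2}$ is tight for approximate value iteration and can be reduced by non-stationary policies. Harm from deeper lookahead is known in heuristic search (Bulitko et al. 2003).

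**Limits of MAPF Planners.** Windowed planners can livelock when their window is too short (Veerapaneni et al. 2025). In our instances the window is too long. Ma (2021) proves competitive lower bounds for a different model, in which agents arrive online.

## 3 Motivation: Why Lookahead Can Hurt

```
                              *
* . . . . . . . . . Y X . . . .
  .                 .         .
  .                           .
  X                           .
  Y                           .
  . .                         .
  .                           .
  .                           .
  .                           .
  .                         . .
  .                           Y
  .                           X
  .                           .
  .         .                 .
  . . . . X Y . . . . . . . . . *
  *
```

*Figure 1: The ring for $\mathcal V=12$. Blank cells are obstacles. Each side has a pocket, and each corner has a dead-end spur, marked by a star.*

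On each side of Figure 1, two agents face each other. Agent $Y$ has goals nearby and then works in the spur ahead of it. Agent $X$ wants the spur at the other end of the side. Agent $Y$ can either push $X$ down the corridor, or back into the pocket and lose four steps.

Yielding pays if $X$ will have its spur to itself. In fact it will not, because the $Y$ of the next side also works there.

The bottom and right sides form one group. This group sees that the bottom $X$ has nothing to gain, but it cannot see the rival of the right $X$. So the bottom $Y$ pushes and the right $Y$ starts to yield. The other group behaves in the same way. After one step, each side has joined its other neighbor, the roles are exchanged, and every agent steps back.

The prize promised to $X$ lies more than $c$ steps away, so only a long horizon sees it. It needs to be worth just four steps of $Y$'s time. Since it is offered again and again, it costs $Y$'s entire future, which is worth $1/(1-\gamma)$ steps.

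## 4 Theory: Upper Bounds

**L-MAPF Model:** A map is a finite connected set of cells in the 4-neighbor grid, with shortest path distance. There are $n$ agents on distinct cells. At each step, each agent waits or moves to an adjacent cell. Vertex collisions and edge collisions (swaps) are forbidden.

Each agent has an infinite list of goals, in which consecutive goals differ. It *scores* at time $t$ if it occupies its current goal, and then receives the next one. The value of a trajectory is

$$V=\frac1n\sum_{t\ge0}\gamma^t\cdot\#\{\text{agents that score at time }t\}.$$

The *loss* of a method is $V^*-V$, where $V^*$ is the optimal value. It never exceeds $1/(1-\gamma)$. DeWeese, Li, and Qu model collisions by a large penalty, and Theorem 6.5 treats that convention.

**Solvers:** A *plan* for a set of agents consists of $H$ collision-free joint moves, with all other agents removed from the map. Its *reward* is the sum of $\gamma^t$ over its scores at times $t=0,\dots,H-1$, without division by $n$. An *exact solver* knows the goal lists of these agents and returns a plan of maximum reward.

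**Algorithms:** RHCR plans for all agents every $\alpha\le H$ steps. For an integer $\mathcal V\ge2$, the *groups* are the connected components of the graph that joins agents at distance at most $\mathcal V$.

GD-RHCR recomputes the groups at every step. A group calls the solver at time 0, when its members hold plans from different calls, or when its plan is used up.

With *soft constraint cost* $\lambda$, the solver subtracts $\lambda\gamma^t$ from the reward for each member and each time $t<H$ at which that member collides with the stored path of some outside agent. The default is $\lambda=0$.

In *clocked* GD-RHCR, the current groups plan at times $0,c,2c,\dots$, and merges in between are ignored. Both variants are collision-free by Lemma A.1.

Throughout, we write

$$S=\sum_{t=c+1}^{H-1}\gamma^t,\qquad \Sigma=\min\{1,\ \gamma^H+S\}.$$

Here $S$ is the weight of the part of a plan that unseen agents can disturb. It is zero when $H\le c+1$.

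**Theorem 4.1.** *For every instance, every $\gamma\in(0,1)$, and every exact solver:*

*(a) RHCR loses at most $\gamma^H/(1-\gamma)$, for every $\alpha$. Equality holds for some one-agent instance and exact solver.*

*(b) GD-RHCR with soft constraint cost $\lambda\ge0$ loses at most $(\gamma^H+(1+\lambda)S)/(1-\gamma)$.*

*(c) If $H>c$, clocked GD-RHCR loses at most $\gamma^{c+1}/(1-\gamma)$.*

Part (b) charges one disturbance of size $S$ to every timestep. The next section shows that a constant fraction of this charge can be incurred.

## 5 Our Construction: The Ring

The instance has integer parameters $1\le d\le c-3$ and $1\le M\le c$. Put

$$D=2c+2,\qquad a=c-1,\qquad b=a-1-d\ge1,\qquad \ell=c+5+M.$$

**Map:** Side 0 consists of the cells $(x,0)$ for $0\le x\le D$. We call $(x,0)$ its *cell $x$*. Its *pocket* is $(a,1)$. Spur 0 consists of the cells $z_k=(0,-k)$ for $0\le k\le M$, so $z_0$ is a corner.

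Sides, pockets, and spurs 1, 2, 3 are the images of these under repeated application of the rotation $(x,y)\mapsto(D-y,x)$. Side $i$ thus runs from spur $i$ to spur $i+1$, with indices modulo 4. Moving *up* a side increases the cell number, and moving *down* decreases it.

**Goals:** The *sweep* of a spur is the list $z_M,z_{M-1},\dots,z_0,z_1,\dots,z_{M-1}$, repeated forever. It has period $2M$. Side $i$ holds *unit $i$*, which consists of two agents.

- The list of $X_i$ is the sweep of spur $i+1$.
- The list of $Y_i$ starts with $b+M$ *approach goals*: cells $b,b-1,\dots,1$ of side $i$, then $z_0,\dots,z_{M-1}$ of spur $i$. It continues with the sweep of spur $i$.

Consecutive goals are adjacent, so an unobstructed agent can score at every step after its first score.

**Start State:** A unit is *low* if $(X_i,Y_i)$ occupy cells $(a-2,a-1)$, and *high* if they occupy $(a-1,a)$. Units 0 and 2 start high, and units 1 and 3 start low.

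The distance from a high unit $i$ to a low unit $i+1$ is $D-2\le\mathcal V$. From a low unit $i$ to a high unit $i+1$ it is $D>\mathcal V$. The groups are therefore units $\{0,1\}$ and units $\{2,3\}$.

**Forced Move:** A group *flips* if its high unit moves down one cell and its low unit moves up one cell. Let $F(s)=\sum_{t=s}^{H-1}\gamma^t$, and define

$$B=F(d+1)+F(d+4)+F(\ell),$$

$$\Delta=\big[F(\ell)-F(\ell+2d)\big]-\big[F(d)-F(d+4)\big].$$

The first bracket is a lower bound on what the low $X$ loses by being pushed. The second is what the low $Y$ loses by yielding.

**Lemma 5.1.** *Suppose $\Delta>0$, and let $\mu=\min\{\Delta,\gamma^{d+4}\}$. Each group in the start state has a plan of reward $B$. Every plan that does not begin with a flip has reward at most $B-\mu$.*

**Lemma 5.2.** *On the ring, $V^*\ge\gamma^{d+1}/(2(1-\gamma))$. If $\Delta>0$, then GD-RHCR with any exact solver never scores.*

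**Example:** Figure 1 has $c=6$, $d=3$, and $M=1$. With $H=20$ and $\gamma=0.97$,

$$\Delta=\sum_{t=12}^{17}\gamma^t-\sum_{t=3}^{6}\gamma^t\approx3.86-3.49>0.$$

So GD-RHCR has zero throughput on this map, although four goals per step are achievable.

## 6 Theory: The Worst-Case Loss of GD-RHCR

We first choose $d$ so that four steps of $Y$'s time are worth slightly less than $\Sigma$.

**Theorem 6.1.** *Suppose $H>c$ and $\Sigma>20\gamma^{c+1}$. There is a ring instance on which GD-RHCR with any exact solver never scores, while*

$$V^*\ge\frac{\Sigma}{14(1-\gamma)}.$$

By Theorem 4.1, each of the following obtains at least $(1-14\gamma^{c+1}/\Sigma)V^*$ on this instance: RHCR, clocked GD-RHCR, and GD-RHCR with its horizon cut to $c+1$.

For example, consider the range

$$\gamma\ge0.97,\qquad \gamma^{c+1}\le1-\gamma,\qquad H\ge c+\frac1{1-\gamma}.\tag{1}$$

Here $\Sigma\ge0.63\,\gamma^{c+1}/(1-\gamma)$, so the theorem applies and GD-RHCR loses at least

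$$\frac{\gamma^{c+1}}{23(1-\gamma)^2}.$$

It obtains nothing, while the three alternatives obtain a $1-O(1-\gamma)$ fraction of the optimum. Its groups have four agents, so a size threshold $K_{\rm th}\ge5$ for the secondary solver is never reached.

The remaining parameters need a second example. Call a collision-free policy *group decentralized* if information about goal lists passes only between agents that are currently in the same group. Agents may know the map and the time, share random bits, and have unlimited memory.

**Theorem 6.2.** *Let $\gamma\ge1/2$ and $\mathcal V\ge2$. Every group decentralized policy has expected loss at least $\gamma^{c+1}/(54(1-\gamma))$ on some two-agent grid instance.*

Thus the clocked variant is optimal within a factor of 54. Combining the two examples gives our main result.

**Theorem 6.3.** *Let $\gamma\in[1/2,1)$, $\mathcal V\ge2$, and $H\ge1$. Let $L$ be the supremum of the loss of GD-RHCR, with $\lambda=0$, over all grid instances and exact solvers. Then*

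$$\frac1{1080}\cdot\frac{\Sigma}{1-\gamma}\ \le\ L\ \le\ \frac{\Sigma}{1-\gamma}.$$

*If $H\le c+1$, then $L=\gamma^H/(1-\gamma)$.*

*Proof.* The upper bound follows from Theorem 4.1(b) and the trivial bound $1/(1-\gamma)$. If $H\le c+1$, then $\Sigma=\gamma^H$, and the one-agent instance of Theorem 4.1(a) gives equality.

Now let $H>c+1$. If $\Sigma>20\gamma^{c+1}$, apply Theorem 6.1. Otherwise, take an exact solver whose output depends only on its input. GD-RHCR is then group decentralized, and Theorem 6.2 gives the constant $54\cdot20=1080$. ∎

**Soft Constraints:** Soft constraints show a group the stored path of the unseen rival, so one might expect them to end the livelock. However, they price a head-on conflict in a long corridor as a single collision. Lengthening the spurs makes this price negligible.

**Theorem 6.4.** *Let $\lambda\ge0$, and suppose $10^6(1+\lambda)^2\gamma^{c+1}\le S\le1$. There is a ring instance on which GD-RHCR with soft constraint cost $\lambda$ and any exact solver never scores, while $V^*\ge S/(14(1-\gamma))$.*

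For fixed $\lambda$, this matches Theorem 4.1(b) up to a constant in the stated range. The proof allows any predicted paths for the outside agents, so staleness is not the cause.

**Finite Collision Penalties:** Finally, allow collisions, and let each colliding pair at time $t$ cost $p\gamma^t$ in units of one goal. An exact solver now maximizes reward minus penalties over all joint moves.

**Theorem 6.5.** *Theorem 6.1 remains true in the penalty model for every $p\ge5$.*

Eight agents form 28 pairs, so a goal reward of $1/(28p)$ gives the normalization $|r|\le1$ of DeWeese, Li, and Qu. The loss is then at least $\Sigma/(49p(1-\gamma))$. In range (1), their GD-RHCR bound is therefore tight in their own model, up to a factor $O(p)$.

## 7 Conclusion and Future Work

The RHCR guarantee can be improved by a factor of order $1/(1-\gamma)$. So can the GD-RHCR guarantee when the horizon stops at half the visibility, or when replanning follows a clock. With long horizons and replanning at merges, it cannot.

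These are worst-case results for solvers that maximize the $H$-step reward. The ring has narrow corridors and needs $\mathcal V\ge8$, and the constant in Theorem 6.4 is large. They do not contradict the good performance reported with $\mathcal V=2$ on warehouse maps. We leave open the right dependence on $\lambda$, and whether the extra factor can occur on maps without dead ends.

## A Proofs

### A.1 Upper Bounds

**Lemma A.1** (Dependence Time Lemma; DeWeese and Qu 2024; DeWeese, Li, and Qu 2026). *Agents in different groups at time $t$ cannot collide at any time from $t$ to $t+c$.*

*Proof.* After $k\le c$ steps, their distance is at least $2(c-k)+1$. A vertex collision needs distance 0, and a swap needs distance 1 at the preceding time. ∎

*Proof of Theorem 4.1.* Like DeWeese, Li, and Qu, we compare each new plan with an extension of the old ones. We extend by waiting, which costs nothing.

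Let $W$ be the total reward of the plans made at time 0. No paths are stored yet, and an optimal trajectory restricts to a feasible plan for each group. Hence

$$W\ge nV^*-\frac{n\gamma^H}{1-\gamma}.\tag{2}$$

*(b)* After the calls at time $t$, let $\Phi_t$ be the sum of $\gamma^u$ over all scores made at times $u<t$ and all scores that the held plans schedule at times $u\ge t$. We count a scheduled score only if it is included in its plan's reward. Then $\Phi_0=W$ and $\Phi_t\to nV^{GD}$, where $V^{GD}$ is the value of GD-RHCR. Executing a step does not change this sum, so only solver calls matter.

Suppose a group $g$ calls the solver at time $t\ge1$. Consider the plan in which each member follows its old plan until time $t-1+c$, or until that plan ends if this is earlier, and then waits.

This comparison plan is collision-free. Members whose old plans come from one call follow a joint plan and stop together. Members whose old plans come from different calls were in different groups at time $t-1$, because each group holds a single plan after every round of calls. Lemma A.1 applies to them.

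The comparison plan keeps every old score up to time $t-1+c$. Old scores occur no later than $t+H-2$, so those it drops are worth at most $|g|\gamma^{t-1}S$. By Lemma A.1 it meets no outside path up to time $t+c$, so its soft cost, discounted to time 0, is at most $\lambda|g|\gamma^tS$.

The reward of the solver's plan is at least its objective, which is at least the objective of the comparison plan. So the call lowers $\Phi$ by at most $(1+\lambda)|g|\gamma^{t-1}S$. Summing over groups and times gives

$$nV^{GD}\ge W-\frac{(1+\lambda)nS}{1-\gamma},$$

and (2) completes the proof.

*(a)* Apply the same argument to the whole fleet, following the old plan to its end. No score is dropped, so the value of RHCR is at least $W/n$.

For equality, place one agent at cell 0 of a corridor, with goals alternating between cells $H$ and $H+1$. Then $V^*=\gamma^H/(1-\gamma)$. Every plan has reward zero, so an exact solver may wait forever.

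*(c)* The first plans are executed through time $c$, and their later scores are worth at most $nS$. By (2), the loss is at most $S+\gamma^H/(1-\gamma)=\gamma^{c+1}/(1-\gamma)$. ∎

### A.2 The Ring

By symmetry, consider the group of units 0 and 1. Write $X,Y$ for the high unit 0 and $X',Y'$ for the low unit 1. Their distances to their first goals are:

| Agent | $Y$ | $Y'$ | $X$ | $X'$ |
|---|---|---|---|---|
| Distance | $d+1$ | $d$ | $\ell-1$ | $\ell$ |

Fix a plan. Let $R(\cdot)$ be an agent's share of its reward, and let $T$ be the time of the first score of $Y'$, with $T=\infty$ if there is none. Put $w(t)=\gamma^t$ for $t<H$ and $w(t)=0$ otherwise. An agent that does not score before time $s$ has reward at most $F(s)$.

The first lemma says that $X$ and $Y'$, which share spur 1, are together worth only one agent.

**Lemma A.2.** $R(X)+R(Y')\le F(\min\{T,d+5\})$.

*Proof.* We first show that two scores at the tip $z_M$ of spur 1, at times $t<t'$, satisfy $t'-t\ge2M$. For one agent, this holds because the sweep has period $2M$.

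For two agents, let $h_1$ and $h_2$ be the distances to $z_M$ of the earlier and the later scorer. Let $s\in(t,t']$ be the first time with $h_1(s)\ge h_2(s)$. There is only one cell at each distance $k\le M$ from the tip, so $h_1(s)\le M$ would mean a vertex collision or a swap. Thus $h_1(s)\ge M+1$, and

$$h_2(s)\ge h_2(s-1)-1\ge h_1(s-1)\ge M.$$

Hence $s-t>M$ and $t'-s\ge M$, as required.

Now split each sweep into blocks of $2M$ goals, each starting at $z_M$. A block started at time $t$ is worth at most $w(t)+\dots+w(t+2M-1)$. These ranges are disjoint, so all blocks together are worth at most $F(t_1)$, where $t_1$ is the first time either agent scores at the tip.

Let $u=\min\{T,d+5\}$. The approach goals of $Y'$ are worth at most $F(u)-F(u+b+M)$. Since $d+5+b+M=\ell-2$, we also have

$$t_1\ge\min\{T+b+M,\ \ell-1\}\ge u+b+M.$$

Adding the two bounds gives $F(u)$. ∎

The second lemma says that $X'$ is delayed unless $Y'$ gives way.

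**Lemma A.3.** *Suppose that $T\le d+3$, or that $T=d+4$ and $X',Y'$ do not both move up in the first step. Then $R(X')\le F(\ell+2d)$.*

*Proof.* It suffices to show that $X'$ visits cell $b-1$ of side 1 by time $T$. It cannot score that early, because $T<\ell$. That cell is at distance $d$ from its start and $\ell+d$ from its first goal.

Let $I$ be the cells $b,\dots,a$ of side 1. Suppose that at some time $s\le T$, agent $X'$ is in $I$ below $Y'$, and that $Y'$ stays in $I$ during $[s,T]$. The cells $b,\dots,a-1$ have no side exits, the agents cannot pass each other, and $Y'$ is at cell $b$ at time $T$. So $X'$ visits $b-1$ by time $T$.

If $Y'$ stays in $I$ throughout $[0,T]$, take $s=0$.

Otherwise $Y'$ leaves $I$ from cell $a$. It is outside no earlier than time 2, and then needs $d+2$ more steps to reach $b$. This forces $T=d+4$, with $Y'$ at cell $a$ at times 1 and 3 and descending afterwards. In particular, $Y'$ moves up in the first step, so by assumption $X'$ does not. Then $X'$ cannot reach cell $a$ before time 3, when $Y'$ occupies it. At time 3, either $X'$ has already visited $b-1$, or we can take $s=3$. ∎

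*Proof of Lemma 5.1.* Define the *benchmark plan* as follows.

- Agents $X$ and $Y$ move down at full speed. Agent $Y$ follows its goal list. Agent $X$ passes the corner and then walks back and forth between cells $D-1$ and $D-1-M$ of side 3.
- Agent $X'$ moves up at full speed, enters spur 2, and follows its goal list.
- Agent $Y'$ is at cell $a$, the pocket, and cell $a$ at times 1, 2, and 3. It then descends and follows its goal list.

At times 1, 2, and 3, agent $X'$ is at cells $a-1$, $a$, and $a+1$, so it passes $Y'$ without collision. No other pair meets. Agents $Y$, $Y'$, and $X'$ score at every step from times $d+1$, $d+4$, and $\ell$, respectively. The reward is $B$.

Now take any plan. Since $\Delta>0$, we have $H>\ell>d+4$. Always $R(Y)\le F(d+1)$. If $Y$ moves down in the first step, then $X$ must do so too. So unless both move down,

$$R(Y)\le F(d+2)\le F(d+1)-\mu.$$

Let $R'=R(X)+R(Y')+R(X')$ and $B'=F(d+4)+F(\ell)$. Lemma A.2 gives three cases.

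1. If $T\ge d+5$, then $R'\le F(d+5)+F(\ell)=B'-\gamma^{d+4}$.
2. If Lemma A.3 applies, then $T\ge d$ gives $R'\le F(d)+F(\ell+2d)=B'-\Delta$.
3. Otherwise $T=d+4$, both $X'$ and $Y'$ first move up, and $R'\le B'$.

Thus $R(Y)\le F(d+1)$ and $R'\le B'$ always hold. Unless the first step is a flip, one of them has slack at least $\mu$. ∎

*Proof of Lemma 5.2.* Let all eight agents move down. Each $X_i$ stops one cell past its corner, and each $Y_i$ follows its goal list. This is collision-free, and four of the eight agents score at every step from time $d+1$. This gives the bound on $V^*$.

If $\Delta>0$, Lemma 5.1 makes both groups flip. Nobody scores, because no agent is in a spur and every $Y_i$ is above cell $b$. The new state is the start state rotated by a quarter turn, with groups $\{1,2\}$ and $\{3,0\}$. Each new group holds plans from two different calls, so it replans and flips again. By induction, this continues forever. ∎

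*Proof of Theorem 6.1.* Since $20\gamma^{c+1}<\Sigma\le\gamma^{c+1}/(1-\gamma)$, we have $\gamma>0.95$. Take $M=1$, and let $d$ be the least integer with $\gamma^d\le\Sigma/6$. Then $d\ge1$ and $\gamma^d>\gamma\Sigma/6$. Also $\gamma^{c-3}<\Sigma/(20\gamma^4)<\Sigma/6$, so $d\le c-3$.

As $\ell=c+6$,

$$F(\ell)\ge\gamma^H+S-6\gamma^{c+1}>\tfrac7{10}\Sigma.$$

From $w(t+2d)\le\gamma^{2d}w(t)$ we obtain

$$\Delta\ge(1-\gamma^{2d})F(\ell)-4\gamma^d.\tag{3}$$

The right side exceeds $\frac{35}{36}\cdot\frac7{10}\Sigma-\frac23\Sigma>0$. By Lemma 5.2, nobody scores, and

$$V^*\ge\frac{\gamma^2\Sigma}{12(1-\gamma)}\ge\frac{\Sigma}{14(1-\gamma)}.\qquad∎$$

### A.3 All Group Decentralized Policies

*Proof of Theorem 6.2.* We use a standard argument with two indistinguishable instances. Let $\tau$ be the least positive integer with $\gamma^\tau\le2/3$. Since $\gamma\ge1/2$, we have $\gamma^\tau>1/3$. Put $h=c+1$ and $t_0=2\tau+h$.

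The map is the boundary of the rectangle $[-\tau,\tau]\times[0,h]$, together with a vertical corridor from $J=(0,h)$ to $(0,2h+\tau)$. Agent 1 starts at $(0,0)$, and its goals alternate between $J$ and the cell above $J$. Agent 2 starts at the top of the corridor, and its goals alternate between a top corner $C$ and the cell below $C$. The two instances differ only in whether $C$ is the left or the right corner.

Both agents are at distance $t_0$ from their first goals. If agent 1 takes the side opposite to $C$, both can score at every step from time $t_0$, which is optimal.

The agents start at distance $3\tau+2h$, so they are in different groups through time $\tau$. The position of agent 1 at time $\tau$ therefore has the same distribution in both instances. By symmetry, assume that its $x$-coordinate is at most 0 with probability at least $1/2$. Let $C$ be the left corner.

We claim that on this event, some agent does not score before time $t_0+\tau$. Suppose both do. Agent 1 cannot reach $J$ by the right side that early, and agent 2 cannot reach $C$ from below. So both traverse the segment between $C$ and $J$, in opposite directions.

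Each traversal starts no earlier than $t_0-\tau$, lasts at least $\tau$ steps, and ends before $t_0+\tau$. Hence both time intervals contain $[t_0-1,t_0]$. Agent 1 is left of agent 2 when their intersection begins, and right of agent 2 when it ends. On a path this requires a collision, which proves the claim.

With $x=\gamma^\tau\in(1/3,2/3]$, the expected loss is at least

$$\frac12\cdot\frac12\cdot\frac{\gamma^{t_0}(1-\gamma^\tau)}{1-\gamma}=\frac{x^2(1-x)}4\cdot\frac{\gamma^{c+1}}{1-\gamma}\ge\frac{\gamma^{c+1}}{54(1-\gamma)}.\qquad∎$$

### A.4 Soft Constraints

*Proof of Theorem 6.4.* The hypothesis implies $1-\gamma\le10^{-6}(1+\lambda)^{-2}$ and $\gamma^{c+1}\le10^{-6}$. Take $M=\lceil500(1+\lambda)\rceil$. The inequality $\gamma^{c+1}\ge1-(c+1)(1-\gamma)$ shows that $M\le c$.

Let $d$ be the least integer with $\gamma^d\le S/6$. As in the proof of Theorem 6.1, we have $1\le d\le c-3$ and $V^*\ge S/(14(1-\gamma))$. Moreover,

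$$F(\ell)\ge S-(M+4)\gamma^{c+1}\ge0.99S,$$

so (3) gives $\Delta>S/4$. Since also $\gamma^{d+4}>\gamma^5S/6>S/7$, we have $\mu>S/7$.

Fix any paths for the four outside agents, starting at their current cells. Modify the benchmark plan by pausing all four members at time $c$ for $\theta$ steps, where $\theta$ is uniform on $\{0,\dots,2M-1\}$. The plan remains collision-free. Each of its three scoring agents loses at most $\theta\gamma^{c+1}$, so its reward is at least $B-6M\gamma^{c+1}$.

We bound its soft cost by charging each of the 16 pairs of a member and an outside agent separately.

- Up to time $c$ there is no cost, by Lemma A.1.
- Times $c+1,\dots,c+2M$ cost at most $32\lambda M\gamma^{c+1}$ in total.
- At a later time $t$, a collision requires the member to be at one of the two cells that the outside agent occupies at times $t-1$ and $t$. The member is at its benchmark position for time $t-\theta$. After time 3, a benchmark path visits each cell at most twice in any $2M$ consecutive times. So the probability of a collision is at most $2/M$, and these times cost at most $32\lambda S/M$ in expectation.

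Some value of $\theta$ therefore gives an objective of at least

$$B-(6+32\lambda)M\gamma^{c+1}-\frac{32\lambda S}M\ \ge\ B-0.017S-0.064S\ >\ B-\mu.$$

The solver's plan has at least this objective, and hence at least this reward. By Lemma 5.1, it begins with a flip. The outside paths were arbitrary, so the induction in Lemma 5.2 applies. ∎

### A.5 Finite Collision Penalties

*Proof of Theorem 6.5.* Use the instance of Theorem 6.1, where $M=1$ and $\gamma>0.95$. Allowing collisions cannot lower $V^*$, and the benchmark plan still has objective $B$. It remains to show that every optimal plan begins with a flip.

First, Lemma A.2 holds after subtracting the penalties of the pair $X,Y'$ from its left side. To see this, list their blocks in order of starting time. Discard each block that starts less than two steps after the last kept block.

If a block at time $t'$ is discarded because of a block at time $t$, the two belong to different agents. These agents occupy the dead end $z_1$ at times $t$ and $t'\in\{t,t+1\}$, so they collide at time $t$ or $t'$. That collision costs at least $p\,w(t')$, while the discarded block is worth at most $2w(t')$. Each kept block causes at most one discard, and the sets $\{t,t+1\}$ are disjoint, so no collision is charged twice. The proof of Lemma A.2 now applies to the kept blocks.

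Next, suppose that $X,Y$ or $X',Y'$ collide by time $d+4$. The objective is then at most

$$F(d+1)+F(d)+F(\ell)-p\gamma^{d+4}\le B+(4-p\gamma^4)\gamma^d<B,$$

because $5\cdot0.95^4>4$. So an optimal plan has no such collision.

Apart from Lemma A.2, the upper bound in Lemma 5.1 uses only the absence of these early collisions. Hence every optimal plan begins with a flip, and the induction in Lemma 5.2 applies. ∎
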